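\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\pmean}{\widehat\theta_{\rm mean}}

\title{Large-Signal Robustness from a Local Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kulkarni, DasGupta and Vidakovic studied the posterior mean of a
$p$-variate normal location under a spherical prior whose tail varies
smoothly and regularly with index $-(p+\beta)$. They proved that it
moves a large observation $d$ toward zero by approximately
$\sigma^2(p+\beta)/\norm{d}$, and that its risk tends to $p\sigma^2$.
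We give a short proof of this theorem under the same hypotheses.
Subtracting a constant from the Gaussian kernel makes it vanish on a
sphere around the observation. One integration by parts inside that
sphere then gives an explicit inequality between the posterior
correction and the score of the prior, however singular the prior is
at the origin. The theorem follows by taking the radius to be
$\norm{d}^{1/2}$, and no asymptotic formula for the marginal density is
needed. We also give a compact derivation of the resulting comparison
between latent and effective shrinkage for ratio-generated priors.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A prior for sparse estimation should suppress noise without distorting
strong signals. The second requirement is usually examined in the
normal means model
\begin{equation}
D\mid\Theta=\theta\sim N_p(\theta,\sigma^2I_p),
\qquad \sigma>0,\quad p\geq1,
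\label{eq:model}
\end{equation}
by asking how far the posterior mean $\pmean(d)=E(\Theta\mid D=d)$ lies
from a large observation $d$. \citet{PericchiSmith1992} considered this
question for Student-$t$ and double exponential priors, and
\citet{CarvalhoPolsonScott2010} showed that the distance tends to zero
for the horseshoe.

\citet{KDV2026}, abbreviated KDV below, construct horseshoe-type priors
as ratios of independent random variables. Their main inferential
result, Theorem~5 of that paper, gives the leading term of
$\pmean(d)-d$ and the limiting risk for every spherical prior density
$\pi$ with a smoothly regularly varying tail. Their proof expands the
numerator and the denominator of Bayes' formula separately. It bounds
$\pi(d+u)/\pi(d)$ on a growing ball and deduces, by dominated
convergence, that the marginal density $m$ is equivalent to $\pi$. It
then finds the first-order term of the same ratio, cancels the constant
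term by symmetry, and passes to the limit under a second integral.

Another classical route is Gaussian integration by parts
\citep{Stein1981}. For priors that are sufficiently regular on all of
$\R^p$, it gives
\begin{equation}
\pmean(d)-d=\sigma^2E\{\nabla\log\pi(\Theta)\mid D=d\}.
\label{eq:global}
\end{equation}
In work on score estimation, \eqref{eq:global} is known as the target
score identity \citep{DeBortoli2024}, and
\citet[Lemma~8]{Wibisono2024} use it to bound the effect of smoothing
on a H\"older continuous score. The earlier work closest to our
argument is that of
\citet[equation~(3.1), Theorem~2.2 and Lemma~3.1]{MaruyamaTakemura2008}.
They integrate by parts over $\R^p$ and then expand the two resulting
convolutions, under conditions on the prior at the origin and on its
second derivative. Such conditions are not available here. Indeed, a
scalar density with a pole, such as the horseshoe, cannot have a
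locally integrable derivative, so the expectation in
\eqref{eq:global} does not exist.

For the scalar horseshoe, \citet[Theorem~1]{BhadraPolson2026} give a
brief argument that passes from regular variation of $m$ to the limit
of $d\,m'(d)/m(d)$. That step requires further information about $m$.
For example, $f(x)=x^{-2}(1+x^{-1}\sin x)$ is regularly varying,
although $xf'(x)/f(x)=-2+\cos x+o(1)$ has no limit.

Our first contribution is a local substitute for \eqref{eq:global}. It
is a nonasymptotic inequality, and it assumes smoothness of the prior
only on a ball centered at the observation. In its main term the
marginal density cancels, so neither part of Bayes' formula has to be
expanded.

Second, we obtain the full robustness theorem by substitution into this
inequality. The proof uses no results from the theory of regular
variation.

Section~\ref{sec:local} proves the inequality, and
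Section~\ref{sec:robustness} deduces the theorem. These two sections
contain the whole proof. Section~\ref{sec:ratio} turns to its
application to ratio-generated priors, with details in the Appendix,
and Section~\ref{sec:discussion} closes with a discussion.

\section{A Local Bound for the Posterior Mean}
\label{sec:local}

Let $\phi$ be the $N_p(0,\sigma^2I_p)$ density, let $\pi$ be a
probability density on $\R^p$, and write $a(d)=\pmean(d)-d$. Bayes'
formula reads
\begin{equation}
m(d)\,a(d)=\int_{\R^p}u\,\phi(u)\pi(d+u)\,du,
\qquad
m(d)=\int_{\R^p}\phi(u)\pi(d+u)\,du>0.
\label{eq:bayes}
\end{equation}
The next lemma shows that if the prior score stays near a vector $c$
around $d$, then $a(d)$ is near $\sigma^2c$, provided that $m(d)$ is
not extremely small.

\begin{lemma}[Local score bound]
\label{lem:local}
Let $r\geq\sigma$, and suppose that $\pi$ is positive and continuously
differentiable on a neighborhood of
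$\{\theta:\norm{\theta-d}\leq r\}$. Let
$\varepsilon=(2\pi\sigma^2)^{-p/2}e^{-r^2/(2\sigma^2)}$ be the value of
$\phi$ on the sphere $\norm{u}=r$. Then, for every $c\in\R^p$,
\begin{equation}
\norm{a(d)-\sigma^2c}
\leq
\sigma^2\sup_{\norm{\theta-d}\leq r}\norm{\nabla\log\pi(\theta)-c}
+\frac{(r+\sigma^2\norm{c})\,\varepsilon}{m(d)}.
\label{eq:local}
\end{equation}
\end{lemma}

\begin{proof}
We have $u\phi(u)=-\sigma^2\nabla\{\phi(u)-\varepsilon\}$, and
$\phi-\varepsilon$ vanishes on $\norm{u}=r$. Integration by parts over
the ball therefore leaves no boundary term:
$$
\int_{\norm{u}\leq r}u\,\phi(u)\pi(d+u)\,du
=\sigma^2\int_{\norm{u}\leq r}\{\phi(u)-\varepsilon\}\nabla\pi(d+u)\,du.
$$
Insert this into \eqref{eq:bayes} and subtract $\sigma^2c\,m(d)$,
writing $\phi=(\phi-\varepsilon)_++\min(\phi,\varepsilon)$ in the
integral for $m(d)$. This gives
$$
\begin{aligned}
m(d)\{a(d)-\sigma^2c\}
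={}&\sigma^2\int_{\norm{u}\leq r}
\{\nabla\log\pi(d+u)-c\}\{\phi(u)-\varepsilon\}\pi(d+u)\,du\\
&+\int_{\R^p}\left[u\,\phi(u)\mathbf{1}_{\{\norm{u}>r\}}
-\sigma^2c\min\{\phi(u),\varepsilon\}\right]\pi(d+u)\,du.
\end{aligned}
$$
On the ball, $0\leq\phi-\varepsilon\leq\phi$, so the first integral has
norm at most $m(d)$ times the supremum in \eqref{eq:local}. Since
$se^{-s^2/(2\sigma^2)}$ decreases for $s\geq\sigma$, the expression in
square brackets has norm at most $(r+\sigma^2\norm{c})\varepsilon$. The
second integral has the same bound, because $\pi$ has total mass one.
Dividing by $m(d)$ gives \eqref{eq:local}.
\end{proof}

\section{Smoothly Varying Tails and Large-Signal Robustness}
\label{sec:robustness}

Now let $\pi(\theta)=h(\norm{\theta})$ be a spherically symmetric
probability density. Assume that $h$ is positive and continuously
differentiable for large arguments and that, for some $\beta>0$,
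\begin{equation}
\frac{sh'(s)}{h(s)}\longrightarrow-(p+\beta),
\qquad s\to\infty.
\label{eq:smooth}
\end{equation}
KDV also list regular variation of $h$ among their hypotheses, noting
that \eqref{eq:smooth} implies it. The following is therefore their
Theorem~5.

\begin{theorem}[Large-signal robustness; KDV]
\label{thm:main}
Under \eqref{eq:model} and \eqref{eq:smooth},
\begin{equation}
\pmean(d)=d-\frac{\sigma^2(p+\beta)}{\norm{d}^2}\,d+o(\norm{d}^{-1}),
\qquad\norm{d}\to\infty.
\label{eq:expansion}
\end{equation}
Consequently $\|\pmean(d)-d\|\to0$ and $\|\pmean(d)\|/\norm{d}\to1$.
Moreover,
\begin{equation}
R(\theta,\pmean)=E_\theta\|\pmean(D)-\theta\|^2
\longrightarrow p\sigma^2,
\qquad\norm{\theta}\to\infty.
\label{eq:risk}
\end{equation}
\end{theorem}

\begin{proof}
Put $t=\norm{d}$ and $\rho=p+\beta$. For large $t$, apply
Lemma~\ref{lem:local} with
$$
r=\sqrt t,\qquad c=-\rho\,d/t^2.
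$$
Uniformly on the ball $\norm{\theta-d}\leq\sqrt t$ we have
$\theta=d+o(t)$, so \eqref{eq:smooth} gives
$$
\nabla\log\pi(\theta)
=\frac{\norm{\theta}h'(\norm{\theta})}{h(\norm{\theta})}\,
\frac{\theta}{\norm{\theta}^2}
=c+o(t^{-1}).
$$
Thus the first term in \eqref{eq:local} is $o(t^{-1})$. By
\eqref{eq:smooth} again, $s^{\rho+1}h(s)$ is eventually increasing.
Restricting the integral for $m(d)$ to $\norm{u}\leq1$ therefore gives
$m(d)\geq C(t+1)^{-\rho-1}$ for some $C>0$. Since $\varepsilon$ is a
constant multiple of $e^{-t/(2\sigma^2)}$, the second term in
\eqref{eq:local} is exponentially small. This proves
\eqref{eq:expansion} and its two consequences.

For the risk we argue as KDV do. The function $a$ is continuous by
\eqref{eq:bayes} and tends to zero at infinity, so it is bounded. With
$N\sim N_p(0,\sigma^2I_p)$, dominated convergence under the bound
$(\norm{N}+\sup\norm{a})^2$ gives
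$$
R(\theta,\pmean)=E\norm{N+a(\theta+N)}^2
\longrightarrow E\norm{N}^2=p\sigma^2,
$$
which is \eqref{eq:risk}.
\end{proof}

\begin{remark}
\label{rem:scope}
Outside the ball, Lemma~\ref{lem:local} uses only the total mass of the
prior. Theorem~\ref{thm:main} therefore holds, with the same proof, for
any probability measure that has the stated density outside a bounded
set. In particular, the prior may have an atom at zero. The proof also
covers proper priors with $\beta=0$.
\end{remark}

Because \eqref{eq:local} is explicit, finer information about the prior
score passes directly to the posterior mean.

\begin{example}[Cauchy/Cauchy]
\label{ex:cauchy}
The scalar Cauchy/Cauchy prior of KDV has density proportional to
$\log(|\theta|/\tau)/(\theta^2-\tau^2)$. For $\theta>\tau$,
$$
(\log\pi)'(\theta)
=\frac{1}{\theta\log(\theta/\tau)}-\frac{2\theta}{\theta^2-\tau^2},
$$
so \eqref{eq:smooth} holds with $\beta=1$, and
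$(\log\pi)''(\theta)=O(\theta^{-2})$ at infinity. With $r=\sqrt d$ and
$c=(\log\pi)'(d)$, the supremum in \eqref{eq:local} is $O(d^{-3/2})$,
and the last term is again exponentially small. Hence
$$
\pmean(d)=d-\frac{2\sigma^2}{d}+\frac{\sigma^2}{d\log(d/\tau)}
+O(d^{-3/2}),
\qquad d\to\infty.
$$
The third term shows the effect of the logarithm in the prior tail,
which \eqref{eq:expansion} leaves in the remainder.
\end{example}

\section{Latent and Effective Shrinkage for Ratio Priors}
\label{sec:ratio}

KDV obtain two further large-signal results, and we recover both here.
Neither is needed for Theorem~\ref{thm:main}. The first, their Lemma~1,
concerns the score and the size of the marginal. Differentiating $m$
gives the identity $\sigma^2\nabla\log m(d)=a(d)$ of
\citet{Brown1971}, so the statement about the score is
\eqref{eq:expansion} itself. The statement about the size,
$m(d)\sim\pi(d)$, is the case $v=\pi$ of the following standard fact.

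\begin{lemma}[Tail equivalence]
\label{lem:equivalence}
Let $v(\theta)=v_0(\norm{\theta})\geq0$ be integrable on $\R^p$, with
$v_0$ regularly varying at infinity. Then $(\phi*v)(d)\sim v(d)$ as
$\norm{d}\to\infty$.
\end{lemma}

The ball of radius $\norm{d}^{1/2}$ serves here as well, since $v$ is
asymptotically constant on it; see Appendix~\ref{sec:proofequivalence}.

The second result, their Theorem~7, concerns the scalar ratio prior
$\Theta=\tau Z/Y$. Here $\tau>0$, the variables $Z$ and $Y$ are
independent of each other and of the sampling error, $Z$ has a
symmetric density $f_Z$, and $|Y|$ has density $q$. The latent and
effective shrinkage coefficients are
$$
\kappa_Y^\star=\frac{\sigma^2Y^2}{\tau^2+\sigma^2Y^2},
\qquad
\kappa_{\rm eff}(d)=1-\frac{\pmean(d)}{d}.
$$

\begin{theorem}[Latent and effective shrinkage; KDV]
\label{thm:latent}
Suppose that $q$ is regularly varying at zero with index $\beta-1$,
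where $\beta>0$, and is bounded on $[\delta,\infty)$ for each
$\delta>0$. Write $\mu_s=E|Z|^s$, assume that
$\mu_{\beta+2+\eta}<\infty$ for some $\eta>0$, and let $Z_\beta$ have
density $|z|^\beta f_Z(z)/\mu_\beta$. Then, as $|\theta|\to\infty$, the
conditional law of $\theta^2\kappa_Y^\star$ given $\Theta=\theta$
converges weakly to the law of $\sigma^2Z_\beta^2$. Also, as
$|\theta|\to\infty$ and $|d|\to\infty$,
\begin{equation}
E(\kappa_Y^\star\mid\Theta=\theta)
\sim\frac{\sigma^2\mu_{\beta+2}}{\theta^2\mu_\beta},
\qquad
E(\kappa_Y^\star\mid D=d)
\sim\frac{\sigma^2\mu_{\beta+2}}{d^2\mu_\beta}.
\label{eq:latent}
\end{equation}
If the density of $\Theta$ also satisfies \eqref{eq:smooth} with $p=1$,
then
\begin{equation}
\kappa_{\rm eff}(d)\sim\frac{\sigma^2(1+\beta)}{d^2},
\qquad
\frac{E(\kappa_Y^\star\mid D=d)}{\kappa_{\rm eff}(d)}
\longrightarrow\frac{\mu_{\beta+2}}{(1+\beta)\mu_\beta}.
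\label{eq:effective}
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{sec:prooflatent}, follows KDV in
conditioning on $\Theta$ and applying Potter's bounds. It is shortened
by the observation that weighting $q$ by the shrinkage coefficient
raises its index by two. A single limit, of the kind introduced by
\citet{Breiman1965}, then evaluates both integrals in the conditional
expectation.

\section{Discussion and Conclusions}
\label{sec:discussion}

Large-signal robustness rests on two facts about the prior. Its score
is nearly constant near a large observation, and its density there is
at least polynomially large. Lemma~\ref{lem:local} has one term for
each. The first term bounds an average of the score with nonnegative
weights of total mass at most one, and this removes the need to
identify the weights or their normalizing constant. The bounds on
density ratios, their first-order expansion, the cancellation by
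symmetry, and both limit passages in Appendix~A.5 of KDV thus drop out.

The kernel $\sigma^2(\phi-\varepsilon)_+$ has a precedent. For a
spherical error density $f(\norm{u})$, \citet{MaruyamaTakemura2008}
integrate by parts against $\int_{\norm{u}}^\infty sf(s)\,ds$, and our
kernel is this function for a Gaussian truncated at radius $r$.
Truncating first keeps the derivative away from the pole of the prior,
and comparing the result directly with $m(d)$ avoids expanding either
convolution.

We have treated only the posterior results of KDV. Their theorems on
the origin and tail behavior of the ratio density concern the prior
alone, and are neither used nor reproved here.

\section*{Appendix}

\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

The proofs for Section~\ref{sec:ratio} use two properties of a
measurable, eventually positive function $G$ that is regularly varying
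at infinity with index $\gamma$
\citep[Theorems~1.5.2 and~1.5.6]{BGT1987}. The uniform convergence
theorem states that $G(\lambda s)/G(s)\to\lambda^\gamma$ as
$s\to\infty$, uniformly for $\lambda$ in compact subsets of
$(0,\infty)$. Potter's bounds state that, for every $\zeta>0$,
\begin{equation}
\frac{G(x)}{G(y)}
\leq2\max\left\{(x/y)^{\gamma-\zeta},(x/y)^{\gamma+\zeta}\right\}
\label{eq:potter}
\end{equation}
for all sufficiently large $x$ and $y$. If $G$ is instead regularly
varying at zero with index $\gamma$, then \eqref{eq:potter} holds for
all sufficiently small $x,y>0$, as one sees by considering $G(1/s)$.

\subsection{Proof of Lemma~\ref{lem:equivalence}}
\label{sec:proofequivalence}

\begin{proof}
Let $t=\norm{d}$. By the uniform convergence theorem,
$v(d+u)/v(d)\to1$ uniformly on $\norm{u}\leq\sqrt t$. The Gaussian mass
of this ball tends to one, and outside it
$\phi\leq\phi(0)e^{-t/(2\sigma^2)}$. Since $v$ is integrable,
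$$
(\phi*v)(d)=\{1+o(1)\}v(d)+O(e^{-t/(2\sigma^2)}).
$$
By \eqref{eq:potter} with $x$ fixed, $v_0(t)$ eventually exceeds a
negative power of $t$, so the last term is $o\{v(d)\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:latent}}
\label{sec:prooflatent}

\begin{proof}
Let $U=|Z|$ have density $f_U$, and set
$$
Q(x)=xq(x),\qquad
k(x)=\frac{\sigma^2x^2}{\tau^2+\sigma^2x^2},\qquad
y=\frac{\tau}{|\theta|}.
$$
We have $|\Theta|=\tau U/|Y|$, and the sign of $\Theta$ is uniform and
independent of $(U,Y)$. Hence $(U,\Theta)$ has joint density
$f_U(u)Q(uy)/(2|\theta|)$, and $\kappa_Y^\star=k(Uy)$ when
$\Theta=\theta$. Writing
$v(\theta)=\pi(\theta)E(\kappa_Y^\star\mid\Theta=\theta)$, we obtain
\begin{equation}
\pi(\theta)=\frac{E\{Q(Uy)\}}{2|\theta|},
\qquad
v(\theta)=\frac{E\{(kQ)(Uy)\}}{2|\theta|}.
\label{eq:two}
\end{equation}

Let $G$ be either $Q$ or $kQ$. It is regularly varying at zero, with
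index $\gamma=\beta$ or $\gamma=\beta+2$, respectively. Put
$b=\beta+2+\eta$. By \eqref{eq:potter} with $\zeta=\min(\beta,\eta)$,
there is $\delta>0$ such that $G>0$ on $(0,\delta]$ and
$$
G(x)\leq2G(y)\max\{1,(x/y)^b\},
\qquad 0<x,y\leq\delta.
$$
For $y\leq\delta<x$, boundedness of $q$ and $b>1$ give, for a constant
$C$,
$$
G(x)\leq x\sup_{[\delta,\infty)}q
\leq C\,G(\delta)(x/\delta)^b
\leq2C\,G(y)(x/y)^b.
$$
Thus, for $y\leq\delta$, the ratio $G(Uy)/G(y)$ is bounded by a fixed
multiple of the integrable variable $1+U^b$. It converges to $U^\gamma$
as $y\downarrow0$, so $E\{G(Uy)\}\sim\mu_\gamma G(y)$ by dominated
convergence. Since $k(y)\sim\sigma^2/\theta^2$, \eqref{eq:two} yields
$$
\pi(\theta)\sim\frac{\mu_\beta Q(y)}{2|\theta|},
\qquad
v(\theta)\sim\frac{\sigma^2}{\theta^2}\,
\frac{\mu_{\beta+2}Q(y)}{2|\theta|}.
$$
Taking the quotient proves the first relation in \eqref{eq:latent}.
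Both functions are even and regularly varying, and both are integrable
because $0\leq v\leq\pi$. Lemma~\ref{lem:equivalence} therefore gives
the second relation:
$$
E(\kappa_Y^\star\mid D=d)
=\frac{(\phi*v)(d)}{(\phi*\pi)(d)}\sim\frac{v(d)}{\pi(d)}.
$$

The conditional density of $U$ given $\Theta=\theta$ is
$f_U(u)Q(uy)/E\{Q(Uy)\}$. It converges pointwise to
$u^\beta f_U(u)/\mu_\beta$, which is the density of $|Z_\beta|$. Since
$\theta^2\kappa_Y^\star=\sigma^2U^2/(1+\sigma^2U^2/\theta^2)$, the
lemmas of Scheff\'e and Slutsky give the weak limit. Finally,
\eqref{eq:effective} follows from \eqref{eq:expansion} with $p=1$ and
\eqref{eq:latent}.
\end{proof}

\end{document}
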